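\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Online Pricing in Smart Grids under Thresholding Policies: Tight Competitive Ratios and a Prophet Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A provider that steers deferrable loads with one broadcast price must set that price before it knows who will arrive next. We determine the cost of this uncertainty when consumers follow threshold policies. For peak-demand minimization with deadlines of at most $N$ periods, the optimal competitive ratio is $\Theta(N^{1/3})$, with or without randomization, whereas direct load control achieves the constant $e$. More generally, if the provider sees a window of $W$ periods and arrivals are independent at distance $m$, the optimal ratio is $\Theta(\min\{m,N^{1/3},1+\sqrt{N/W}\})$. In particular, a simple pricing rule is within an absolute constant of the hindsight optimum for all independent arrivals, and logarithmically many past traces suffice to run it. For matching demand to supply over $K$ periods, we show that the optimal ratio for the mean squared error is $\Theta(K)$ for every fixed $N\ge2$.
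\end{abstract}

\section{Introduction}
A growing share of electricity demand, such as vehicle charging, can be postponed until a deadline. Dynamic pricing is an attractive way to use this flexibility, because the provider only broadcasts a number and the consumers keep control of their appliances. Its known weakness is that a common signal synchronizes consumers, which can create new peaks and volatility \cite{strbac,volatility,dalkilic}.

Almahmoud, Crandall, Elbassioni, Nguyen, and Roozbehani \cite{source} formulated two pricing problems for such consumers: minimizing the peak demand, and matching demand to supply. In their model a consumer waits until the price falls to a threshold, and the threshold rises as her deadline approaches. They gave exact algorithms for known arrivals. For unknown arrivals, which is the situation of a real provider, they tested heuristics experimentally. They left open how close these heuristics come to the optimum in general.

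In this work, we determine how close \emph{any} online pricing method can come. The answer is governed by an effect that is absent under direct control. Waiting consumers with the same due date have the same threshold, so no price can separate them. Such a \emph{cohort} keeps growing until it is served, and it cannot be served while a more urgent consumer is left waiting. A backlog that threatens no deadline can therefore turn a moderate surge into a large peak.

We show that this effect costs a factor of order $N^{1/3}$ in the worst case. We also show how much look-ahead, or how much independence in the arrivals, is needed to remove it. The lower bounds concern information, and hold for algorithms with unlimited computing power. We first discuss earlier work.

\section{Literature Review}

\subsection{Price-Response and Direct Control}
The threshold model is due to Ohannessian et al.~\cite{ohannessian}, and we use the simplified form in \cite{source}. Dalkilic, Eryilmaz, and Lin \cite{dalkilic} counter synchronization by changing the signal, for example by perturbing each consumer's price. Bitar and Xu \cite{bitar} price deadlines and let the supplier do the scheduling. Mehrabi, Karaduman, and Wager \cite{mehrabi} and Jeon, Tong, and Zhao \cite{jeon} compare pricing with centralized control under other consumer models. We keep one common price and compare online prices with the best prices in hindsight.

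\subsection{Peak-Demand Pricing}
The closest work is \cite{source}, whose arXiv version we follow. It proposes Greedy, Sliding-Window, and uniform pricing. Its approximation guarantee concerns uniform pricing, with equal demands and stationary Poisson arrivals. The guarantee is the ratio of the expected maximum to the expected minimum of $K$ Poisson variables, which is unbounded as $K$ grows.

Under direct control of divisible jobs, the problem is well understood. Bansal, Kimbrel, and Pruhs \cite{bkp} proved that the optimal deterministic competitive ratio is $e$. Zhao, Lin, and Chen \cite{zhao13,zhao17} studied the value of reservations and forecasts, and Mo et al.~\cite{mo} treated storage. We borrow from this literature the idea of running at a multiple of the optimum of the input seen so far. Its guarantees do not carry over, since a price cannot serve part of a cohort.

\subsection{Matching Demand to Supply}
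Chen et al.~\cite{chen} analyze model predictive control of directly controlled loads. For threshold pricing, \cite{source} expresses the offline problem as a shortest path in a layered graph. Online traversal of layered graphs was introduced by Papadimitriou and Yannakakis \cite{py} and studied in \cite{fiat,burley,bcr}. The searcher in that problem may walk backwards, while a provider cannot undo consumption. We show that the provider can nevertheless imitate the searcher.

\subsection{Our Contribution}
Our main result, Theorem~\ref{main}, gives the optimal online ratio for peak-demand minimization up to an absolute constant, simultaneously in the deadline length, the window size, and the range of dependence. For independent arrivals it is a prophet inequality in the sense of \cite{ks}, here for a minimization problem. It covers the Poisson model of \cite{source} for all rates and horizons, and also time-varying rates and unequal demands. Theorem~\ref{match} gives the optimal dependence on the horizon for matching demand to supply. We also show that the heuristics of \cite{source} can be far from these bounds. To our knowledge, no competitive analysis of either problem was previously available.

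\section{System Model}

\subsection{Problem Formulation - Peak-Demand Minimization}
There are periods $k=1,\dots,K$ and thresholds $\tau_1>\dots>\tau_N$, where $N\le K$. A consumer arrives in some period $k$ with a demand and a \emph{due date} $d\in[k,k+N-1]$. She consumes her whole demand in the first period $j\ge k$ whose price is at most $\tau_{d-j+1}$. Prices never exceed $\tau_1$, so all deadlines are met.

The price $\tau_t$ in period $k$ serves exactly the waiting consumers who are due by $k+t-1$. Choosing a price is thus the same as choosing a \emph{cutoff} $h_k\ge k$ and serving everyone who is due by $h_k$. A cutoff beyond $k+N-1$ is implemented by $\tau_N$. We take due dates and cutoffs to be at most $K$. For the peak this loses nothing, since consumers due later need never be served.

Let $w(k,d)\ge0$ be the total demand that arrives in period $k$ and is due at $d$. For a set $T$ of periods, put $w(T,d)=\sum_{k\in T}w(k,d)$. Let $J_k=(w(k,d))_d$ denote the arrivals of period $k$, and let $u(k,h)$ be the consumption in period $k$ under the cutoffs $h$. The hindsight optimum is
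\[
\OPT=\min_h\max_{1\le k\le K}u(k,h).
\]

An \emph{online algorithm with window} $W\ge1$ chooses $h_k$ after seeing $J_1,\dots,J_{k+W-1}$. Thus $W=1$ means no look-ahead. We write $\ALG$ for its peak. It is \emph{$c$-competitive} if its expected peak is at most $c\cdot\OPT$ on every instance.

\subsection{Problem Formulation - Matching Demand to Supply}
Here a supply $S(k)$ is revealed together with $J_k$. The objective is the mean squared error (MSE)
\[
\frac1K\sum_{k=1}^K\bigl(u(k,h)-S(k)\bigr)^2 .
\]
Competitiveness is defined in the same way. For this problem, demands and supplies are nonnegative integers.

\subsection{Assumptions}
As in \cite{source}, the thresholds are fixed and common to all consumers, and arrivals are observed. For random arrivals we allow more than the Poisson model. A distribution has \emph{dependence range} $m$ if $(J_j)_{j\le k}$ is independent of $(J_j)_{j\ge k+m}$ for every $k$. So $m=1$ means independent periods, and $m=\infty$ is no restriction. The entries of a single $J_k$ may be correlated arbitrarily.

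Let $R(N,W,m)$ be the supremum, over distributions of range $m$ with $0<\E[\OPT]<\infty$, of
\[
\inf\ \E[\ALG]/\E[\OPT].
\]
The infimum is over randomized algorithms with window $W$ that know the distribution. We omit $K$ from the notation, because our bounds hold for every $K\ge N$.

\subsection{Main Results}
\begin{theorem}\label{main}
Let $\Gamma=\min\{m,\,N^{1/3},\,1+\sqrt{N/W}\}$. Then
\[
\Gamma/13\ \le\ R(N,W,m)\ \le\ 38\,\Gamma .
\]
The optimal deterministic and randomized competitive ratios for the peak satisfy the same bounds with $m=\infty$. Without look-ahead, both are $\Theta(N^{1/3})$.
\end{theorem}

Thus a window shorter than $N^{1/3}$ improves the worst case by at most a constant factor, and a constant worst-case ratio needs a window of order $N$.

\begin{theorem}\label{match}
Let $N\ge2$ and $W\le K/2$. The optimal deterministic and randomized competitive ratios for the MSE lie between $K/2$ and $\min\{C_N^2K,\,900K^2\}$, where $C_N$ depends only on $N$. The lower bound holds even for known supplies and independent arrivals with a known distribution.
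\end{theorem}

\subsection{Elementary Facts}
Let $P_k$ be the optimal peak when all arrivals after period $k$ are deleted. For $k\ge K$ we have $P_k=\OPT$. Under fixed cutoffs, a consumer's service period does not depend on the other consumers, so $P_k$ is nondecreasing. Also,
\begin{equation}\label{basic}
w(k,d)\le P_k,\qquad \sum_{j\le k}\sum_{d\ge k}w(j,d)\le 2NP_k .
\end{equation}
The second bound holds because every solution serves this demand within $[k-N+1,k+N-1]$.

Given caps $c_k$, the \emph{cap rule} picks in each period the largest cutoff whose consumption is at most $c_k$. It fails if there is none.

\begin{lemma}\label{cap}
If $u(k,g)\le c_k$ for some cutoffs $g$ and all $k$, then the cap rule never fails. Its set of waiting consumers is always contained in that of $g$.
\end{lemma}
\begin{proof}
If the inclusion holds before period $k$, then $g_k$ is admissible for the rule. The rule picks a cutoff of at least $g_k$, and the inclusion persists.
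\end{proof}

We use this only as a tool. In particular, for integer demands, the values $P_k$ needed below can be found in polynomial time by bisection on a constant cap.

\section{Online Algorithms - Peak-Demand Minimization}

\subsection{The Drain Rule}
\subsubsection{Algorithm Description}
All our upper bounds for the peak use Algorithm~\ref{drain}. It receives a target $s_k\ge0$ in each period and posts the highest threshold price that draws at least that much demand. It may overshoot the target, but only by one cohort.

\begin{algorithm}
\DontPrintSemicolon
\caption{\sc Drain}\label{drain}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Arrivals $J_k$ and targets $s_k$, period by period}
\Output{Cutoffs $h_1,\dots,h_K$}
\For{$k=1$ \KwTo $K$}{
Add $J_k$ to the waiting demand\;
$h_k=$ the least $h\in[k,K]$ such that the waiting demand due by $h$ is at least $s_k$, or $K$ if there is no such $h$\;
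Post the price that implements $h_k$\;
}
\end{algorithm}

\subsubsection{Busy Intervals}
Put $a_d(k)=\sum_{d'\le d}w(k,d')$. Let $B_d(k)$ be the demand due by $d$ that \textsc{Drain} leaves waiting at the end of period $k$, with $B_d(0)=0$. We compare it with a fluid queue of speed $Q$, given by $b_d^Q(0)=0$ and Lindley's recursion \cite{lindley}
\[
b_d^Q(k)=\bigl(b_d^Q(k-1)+a_d(k)-Q\bigr)^+ .
\]
For a sequence $f$, call an interval $[x,y]$ of periods \emph{$f$-busy} if $f(k)>0$ for $x\le k<y$. Subintervals of an $f$-busy interval are $f$-busy.

\begin{lemma}\label{rule}
\textsc{Drain} has the following properties.

(a) $B_d(k)\le(B_d(k-1)+a_d(k)-s_k)^+$.

(b) For each period $y$ there are a due date $d$ and a $B_d$-busy interval $T$ with $u(y,h)\le s_y+w(T,d)$.
\end{lemma}
\begin{proof}
(a) If $h_k\ge d$, then $B_d(k)=0$. Otherwise $h_k<K$, so at least $s_k$ is served, and all of it is due before $d$.

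(b) Take $d=h_y$. By the choice of $h_y$, the waiting demand due before $d$ is at most $s_y$. Let $x-1$ be the last index in $[0,y-1]$ at which $B_d$ vanishes. Then $T=[x,y]$ is $B_d$-busy, and all waiting demand due at $d$ arrived during $T$.
\end{proof}

The next lemma expresses that the hindsight optimum cannot split cohorts either.

\begin{lemma}\label{cohort}
If $T=[x,y]$ is $b_d^Q$-busy and $P_y\le Q$, then $w(T,d)\le Q$.
\end{lemma}
\begin{proof}
Take optimal cutoffs for the arrivals up to period $y$. They serve at most $Q$ per period. By induction, for $k\le y$ they leave at least $b_d^Q(k)$ demand due by $d$ waiting after period $k$. So their cutoff is less than $d$ for $x\le k<y$. All of $w(T,d)$ is therefore waiting in period $y$, and it is served in a single period.
\end{proof}

\subsection{Arbitrary Arrivals - Theoretical Analysis}
Here the target is a multiple of the optimum of the arrivals seen so far. When this optimum jumps, the algorithm may be behind a solution that ran at the higher level from the start. We bound the time it needs to catch up.

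\begin{theorem}\label{worst}
Let $\rho\ge4$ and $L=\lceil 8N/\rho^2\rceil$. With targets $s_k=\rho P_{k+W-1}$, \textsc{Drain} satisfies, on every instance,
\[
\ALG\le\bigl(\rho+2+2(L-W)^+\bigr)\OPT .
\]
For a suitable $\rho$, its competitive ratio is at most
\[
\min\bigl\{5N^{1/3}+2,\ 6+3\sqrt{N/W}\bigr\}.
\]
\end{theorem}
\begin{proof}
Assume $\OPT>0$. For $Q=2^{-i}\OPT$ with $i=0,1,\dots$, let \emph{phase $Q$} be the interval of periods with $Q/2<P_k\le Q$. Periods in no phase have no arriving demand. Fix a due date $d$ and a nonempty phase $Q$ with first period $k_1$. For all $k\ge0$, define the lag
\[
D(k)=\bigl(B_d(k)-b_d^Q(k)\bigr)^+ .
\]
Lemma~\ref{rule}(a) gives
\begin{equation}\label{lag}
D(k)\le\bigl(D(k-1)+Q-s_k\bigr)^+ .
\end{equation}

First, $D(k)\le 2NQ/\rho$ for all $k$, by induction from $D(0)=0$. Indeed, if $s_k\ge Q$, then $D(k)\le D(k-1)$. If $s_k<Q$, then $P_k<Q/\rho$, and (\ref{basic}) gives $D(k)\le B_d(k)\le 2NQ/\rho$.

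Second, for $k>k_1-W$ we have $s_k>\rho Q/2$, and so $s_k-Q\ge\rho Q/4$. Since $L\rho Q/4\ge 2NQ/\rho$, it follows from (\ref{lag}) that
\[
D(k)=0\quad\text{in all periods }k\ge k_1-W+L .
\]
(If $k_1-W<0$, then $D$ is identically zero.)

Now let $T$ be $B_d$-busy. At most $(L-W)^+$ periods of phase $Q$ precede $k_1-W+L$. By (\ref{basic}), each adds at most $Q$ to $w(T,d)$. The other periods of $T$ in this phase form an interval on which $b_d^Q\ge B_d$. That interval is $b_d^Q$-busy and adds at most $Q$, by Lemma~\ref{cohort}. Summing over the phases,
\[
w(T,d)\le 2\bigl(1+(L-W)^+\bigr)\OPT .
\]
Lemma~\ref{rule}(b) now gives the first claim.

For $\rho=4N^{1/3}$ we have $(L-W)^+\le N^{1/3}/2$. For $\rho=\max\{4,\sqrt{8N/W}\}$ we have $L\le W$. These two choices give the second claim.
\end{proof}

\subsection{Random Arrivals - Theoretical Analysis}
\subsubsection{Algorithm Description}
In this subsection we use no look-ahead, and $m$ is finite. Let $\F_k$ be generated by $J_1,\dots,J_k$, and put $\mu=\E[\OPT]$. For $0<p\le1/2$, a \emph{$p$-forecast} is a sequence $q_0,\dots,q_K$ in which $q_k$ is $\F_k$-measurable and
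\begin{equation}\label{forecast}
\begin{split}
\Pr(\OPT\le q_k\mid\F_k)&\ge p,\\
\Pr(\OPT\ge q_k\mid\F_k)&\ge p.
\end{split}
\end{equation}
In particular, $q_0$ is a constant. The conditional medians of $\OPT$ form a $\frac12$-forecast. We run \textsc{Drain} with
\[
s_k=4\bar q_k,\qquad \bar q_k=\max_{0\le j\le k}q_j .
\]

We will use two consequences of (\ref{forecast}):
\begin{equation}\label{maximal}
P_k\le\bar q_k\ \text{almost surely},\qquad \E[\bar q_K]\le\mu/p .
\end{equation}
The first holds because $P_k$ is $\F_k$-measurable and $P_k\le\OPT$. For the second, condition on the first $k$ with $q_k>x$. This gives $p\Pr(\bar q_K>x)\le\Pr(\OPT>x)$, which we integrate over $x$.

\subsubsection{Epochs and Shadows}
For $Q=2^i$ with $i\in\mathbb Z$, let \emph{epoch $Q$} be the interval of periods with $Q/2<\bar q_k\le Q$. We consider only nonempty epochs, and denote the last period of epoch $Q$ by $t_Q$. Periods in no epoch come first, and have no arriving demand. The values $Q$ sum to at most $4\bar q_K$ over all epochs, and to at most $2\bar q_K$ over all but the last.

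Define the \emph{shadow}
\[
H(t,Q,d)=\{k\in(t,K]:\ (k-t)Q<b_d^Q(t)\}.
\]
It is an interval starting at $t+1$, possibly empty, and it is determined by $\F_t$. The queue $b_d^Q$ is positive on it whatever arrives after $t$. Hence Lemma~\ref{cohort} gives, for all $t$ and $d$,
\begin{equation}\label{shadow}
\OPT\le Q\ \Longrightarrow\ w\bigl(H(t,Q,d),d\bigr)\le Q .
\end{equation}
The next lemma shows that cohorts can grow large only in the shadows of earlier epochs.

\begin{lemma}\label{cover}
Let $T$ be $B_d$-busy. Let $T'$ consist of the periods of $T$ in epoch $Q$ that lie in no shadow $H(t_{Q'},Q',d)$ of an epoch $Q'<Q$. Then $w(T',d)\le Q$.
\end{lemma}
\begin{proof}
For each epoch $Q'$, let $\beta^{Q'}$ be the fluid queue of speed $Q'$ that receives $a_d(k)$ during that epoch and nothing at other times. Then $\beta^{Q'}\le b_d^{Q'}$. This queue is zero before its epoch. After its epoch, it can be positive only on $H(t_{Q'},Q',d)$.

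In any period $k$, the speeds of the epochs that have begun sum to at most $4\bar q_k=s_k$. Lemma~\ref{rule}(a), the inequality $(\sum x_i)^+\le\sum x_i^+$, and induction on $k$ therefore give
\[
B_d(k)\le\sum_{Q'}\beta^{Q'}(k).
\]
So $B_d\le\beta^Q\le b_d^Q$ on $T'$. Each earlier shadow meets epoch $Q$ in an initial segment, so $T'$ is an interval, and it is $b_d^Q$-busy. By (\ref{maximal}), $P_k\le Q$ throughout the epoch. Lemma~\ref{cohort} applies.
\end{proof}

To bound the demand in a shadow, we must pass from a quantile to an expectation without a union bound over due dates. The following is a version, for dependence range $m$, of the stopping argument of Hoffmann-J{\o}rgensen \cite{hj}.

\begin{lemma}\label{tail}
Let $X_k$ be a nonnegative vector that is a function of $J_k$. Suppose $\|X_k\|_\infty\le M$ for all $k$, where $M$ is an integrable random variable. Let $Z=\|\sum_kX_k\|_\infty$. If $\Pr(Z\le Q)\ge p$ for a constant $Q\ge0$, then
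\[
\E[Z]\le(Q+m\,\E[M])/p .
\]
\end{lemma}
\begin{proof}
Put $Z_j=\|\sum_{k\ge j}X_k\|_\infty$, so that $Z_j\le Z\le KM$. Let $\sigma$ be the first $k$ with $\|\sum_{j\le k}X_j\|_\infty>Q$, and let $\sigma=\infty$ if there is none. Splitting the sum at $\sigma$ and $\sigma+m$ gives
\[
Z\le Q+mM+\sum_{k=1}^K\one[\sigma=k]\,Z_{k+m}.
\]
The event $\{\sigma=k\}$ is independent of $Z_{k+m}$, and $\Pr(\sigma\le K)\le1-p$. Hence $\E[Z]\le Q+m\E[M]+(1-p)\E[Z]$.
\end{proof}

\begin{theorem}\label{prophet}
For arrivals of dependence range $m$ and any $p$-forecast, \textsc{Drain} with $s_k=4\bar q_k$ satisfies
\[
\E[\ALG]\le\frac1p\Bigl(8+3m+\frac{2(1+m)}{p}\Bigr)\E[\OPT].
\]
With conditional medians the factor is $24+14m$, which is $38$ for independent arrivals.
\end{theorem}
\begin{proof}
Write $w=w'+w''$, where $w'$ keeps the entries that are at most $q_0$, and $w''$ keeps the others.

\emph{Large entries.} Let $Y=\max_d\sum_kw''(k,d)$. By (\ref{basic}), $Y=0$ whenever $\OPT\le q_0$, which has probability at least $p$. Lemma~\ref{tail}, with $Q=0$ and $M=\OPT$, gives
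\begin{equation}\label{large}
\E[Y]\le m\mu/p .
\end{equation}

\emph{Small entries in a shadow.} Fix $1\le t<K$ and a power of two $Q$. The event that epoch $Q$ ends in period $t$ is
\[
A_{t,Q}=\{Q/2<\bar q_t\le Q<\bar q_{t+1}\}\in\F_{t+1}.
\]
For a fixed family $G=(G_d)_d$ of sets of periods, put
\[
Z^G=\max_d\sum_{k\in G_d,\ k>t+m}w'(k,d).
\]
This variable is independent of $\F_{t+1}$. Let $H=(H(t,Q,d))_d$ be the family of shadows, and put $Z_{t,Q}=Z^H$. The family $H$ is $\F_t$-measurable and takes finitely many values.

Consider a value $G$ for which the event $C=\{H=G,\ \bar q_t\le Q\}$ has positive probability. Since $C\in\F_t$, independence, (\ref{shadow}), and (\ref{forecast}) give
\begin{align*}
\Pr(Z^G\le Q)&=\Pr(Z^G\le Q\mid C)\\
&\ge\Pr(\OPT\le Q\mid C)\ge p .
\end{align*}
Lemma~\ref{tail}, with $M=q_0\le Q$, yields $\E[Z^G]\le(1+m)Q/p$. Only such values $G$ occur with positive probability on $A_{t,Q}$. Using independence from $\F_{t+1}$ once more,
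\begin{align}
\E[\one_{A_{t,Q}}Z_{t,Q}]&=\sum_G\Pr(A_{t,Q},\,H=G)\,\E[Z^G]\notag\\
&\le\frac{1+m}{p}\,Q\Pr(A_{t,Q}).\label{small}
\end{align}

\emph{Summation.} Let $T$ be any $B_d$-busy interval. By Lemma~\ref{cover}, its periods outside the shadows of the epochs add at most $4\bar q_K$ to $w(T,d)$. Large entries add at most $Y$. Small entries in the shadow of an epoch $Q$ that ends at $t<K$ add at most $mQ$ in the first $m$ periods, and at most $Z_{t,Q}$ afterwards. The shadow of the last epoch is empty. By Lemma~\ref{rule}(b),
\[
\ALG\le8\bar q_K+Y+\sum_{t,Q}\one_{A_{t,Q}}(mQ+Z_{t,Q}).
\]
Recall that $\sum_{t,Q}Q\one_{A_{t,Q}}\le2\bar q_K$. With (\ref{large}) and (\ref{small}) we obtain
\[
\E[\ALG]\le\Bigl(8+2m+\frac{2(1+m)}p\Bigr)\E[\bar q_K]+\frac{m\mu}p .
\]
The theorem follows from (\ref{maximal}).
\end{proof}

\subsubsection{Unknown Distribution}
For independent arrivals, historical data can replace the distribution. A \emph{trace} is an independent sample of the whole sequence $J_1,\dots,J_K$.

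\begin{corollary}
Suppose $m=1$. Given an odd number $n\ge18\ln(4N(K+1))$ of traces, and no other knowledge of the distribution, an online algorithm achieves $\E[\ALG]\le70\,\E[\OPT]$. The expectation includes the traces. For integer demands, the algorithm runs in polynomial time.
\end{corollary}
\begin{proof}
For $k=0,\dots,K$, extend the observed $J_1,\dots,J_k$ by the remaining periods of each trace. Let $\hat q_k$ be the median of the $n$ resulting optimal peaks. Run \textsc{Drain} with $\hat q_k$ in place of $q_k$.

The values that satisfy (\ref{forecast}) for $p=1/3$ form an $\F_k$-measurable closed interval. Conditionally on the real instance, the $n$ peaks are independent and have the law of $\OPT$ given $\F_k$. Each falls below the interval with probability at most $1/3$, and likewise above it. By Hoeffding's inequality, the conditional probability that some $\hat q_k$ misses its interval is at most $2(K+1)e^{-n/18}\le1/(2N)$. By (\ref{basic}), $\ALG\le2N\cdot\OPT$ always, so this event adds at most $\mu$ to $\E[\ALG]$.

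Outside this event, the algorithm coincides with one that first moves each $\hat q_k$ to the nearest point of its interval. For fixed traces, that algorithm uses a $\frac13$-forecast. Its expected peak is at most $69\mu$ by Theorem~\ref{prophet}.
\end{proof}

\section{Lower Bounds - Peak-Demand Minimization}

\subsection{All Online Algorithms}
The hard distribution has just two instances. Both begin with a large backlog that can be served slowly. In one of them, a short surge later arrives behind this backlog.

\begin{theorem}\label{lower}
Let
\[
r=\Bigl\lfloor\min\Bigl\{m,\ (N/16)^{1/3},\ \sqrt{N/(16W)}\Bigr\}\Bigr\rfloor .
\]
Then $R(N,W,m)\ge r/2$.
\end{theorem}
\begin{proof}
Assume $r\ge1$. Then $N\ge16r$ and $N\ge8r^2(W+r)$. Put $Q=4r$ and $t=\lceil N/Q\rceil$, so that $t+r\le N$. The \emph{backlog} is
\[
w(1,d)=1,\qquad d=1,\dots,N-1 .
\]
With probability $1/Q$ there is also a \emph{surge}
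\[
w(k,N)=Q,\qquad k=t+1,\dots,t+r .
\]
All randomness lies within $r\le m$ consecutive periods, so the distribution has dependence range $m$.

Without the surge, the cutoffs $h_k=k$ have peak $1$. With the surge, use $h_k=\min\{kQ,N\}$ for $k\le N$. This clears the backlog by period $t$ and then serves the surge as it arrives, with peak $Q$. Thus $\E[\OPT]\le2$.

Fix the random bits of an online algorithm. It acts identically on both instances in the periods $k\le t+1-W$. If it serves at least $r$ in one of these periods, then $\E[\ALG]\ge r$. Otherwise it serves at most $rt\le N/4+r$ in them, and at least $N/2$ of the backlog remains. In that case consider the instance with the surge. There are two possibilities.
\begin{itemize}
\item Some period $k\le t+r-1$ has $h_k\ge N$. Then the remaining backlog is served in fewer than $W+r$ periods, so the peak is at least $N/(2(W+r))\ge4r^2$.
\item No such period exists. Then the whole surge forms one cohort, so the peak is at least $rQ=4r^2$.
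\end{itemize}
Either way, $\E[\ALG]\ge4r^2/Q=r$. Averaging over the random bits completes the proof.
\end{proof}

The construction can be built from consumers of unit demand, and multiplying all $w(k,d)$ by a common factor leaves the ratio unchanged. The loss therefore persists in large populations of small consumers.

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bounds are Theorems~\ref{worst} and~\ref{prophet}. For the lower bound, write $R=R(N,W,m)$. We have $R\ge1$ and $R\ge r/2$. Also $r+1>(\Gamma-1)/4$, so $\Gamma<4r+5\le13R$. Finally, a $c$-competitive algorithm satisfies $\E[\ALG]\le c\,\E[\OPT]$ under every distribution, so $c\ge R(N,W,\infty)$.
\end{proof}

\subsection{Drawbacks of the Earlier Heuristics}
Consider $w(k,N)=1$ for $k=1,\dots,N$, where $\OPT=1$. Sliding-Window \cite{source} minimizes the peak within its window, so it serves nothing until the window reaches period $N$. Its ratio is therefore at least $N-W+1$. Greedy is the case $W=1$.

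The uniform price $\tau_t$ has peak $N-t+1$ on this instance. It has peak $t$ on the instance $w(1,d)=1$, $d=1,\dots,N$, where again $\OPT=1$. Placing the two instances one after the other gives ratio at least $(N+1)/2$ for every uniform price. These examples are deterministic, so they are independent arrivals, for which Theorem~\ref{prophet} gives a constant.

\section{Online Algorithms - Matching Demand to Supply}
This section proves the upper bounds of Theorem~\ref{match}, with $W=1$. The lower bound is in the appendix.

\subsection{Following a Simulated System}
A \emph{state} is a set of consumers waiting at the end of a period. Let $\Delta(U,V)$ be the total demand in the symmetric difference of the states $U$ and $V$. It satisfies the triangle inequality.

\begin{lemma}\label{contract}
Add the same arrivals to $U$ and $V$, and apply cutoffs $h$ and $g$, respectively. Let $u,v$ be the consumptions and $U',V'$ the new states. Then

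(a) $\Delta(U',V')\le\Delta(U,V)+|u-v|$;

(b) if $h=g$, then $\Delta(U',V')+|u-v|\le\Delta(U,V)$.
\end{lemma}
\begin{proof}
By symmetry, assume $h\ge g$. Let $x$ be the demand of $U\setminus V$ served by $h$, and $y$ the demand of $V\setminus U$ served by $g$. Let $z$ be the demand present in both systems with due date in $(g,h]$. Then $u-v=z+x-y$, and $\Delta$ changes by $z-x-y$. This gives (a). If $h=g$, then $z=0$ and $|u-v|\le x+y$, which gives (b).
\end{proof}

Both algorithms below have the following form. In period $k$, choose a simulated state $V_{k-1}$ and a cutoff $h_k$, and post $h_k$ in the real system. Let $v_k$ and $V'_k$ be the consumption and the state that $h_k$ produces from $V_{k-1}$. We have $V_0=V'_0=\emptyset$, but later $V_k$ may differ from $V'_k$. Let $U_k$ be the real state and $u_k$ the real consumption. By Lemma~\ref{contract}(b),
\begin{multline*}
|u_k-v_k|+\Delta(U_k,V'_k)\\
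\le\Delta(U_{k-1},V'_{k-1})+\Delta(V'_{k-1},V_{k-1}).
\end{multline*}
Put $e_k=u_k-S(k)$. Summing over $k$ gives
\begin{equation}\label{follow}
\|e\|_1\le\sum_{k=1}^K\Bigl(|v_k-S(k)|+\Delta(V'_{k-1},V_{k-1})\Bigr).
\end{equation}
Below, $e^*$ is the error vector of the cutoffs with optimal MSE.

\subsection{Fixed Deadline Length}
\subsubsection{Graph Representation}
We use a variant of the graph in \cite{source}. Layer $k$ consists of the states reachable at the end of period $k$. A state depends only on the last $N-1$ prices, so a layer has at most $\omega=N^{N-1}$ vertices. A transition in period $k$ with consumption $v$ is an undirected edge of weight $|v-S(k)|$. A target is joined to layer $K$ by edges of weight zero.

Two states of layer $k$ that are joined by a walk of length $\ell$ within layers $0,\dots,k$ satisfy $\Delta\le\ell$. We prove this by induction on $k$, the case $k=0$ being trivial. By the triangle inequality, it suffices to treat a walk that meets layer $k$ only at its ends. Such a walk consists of an edge, a walk within layers $0,\dots,k-1$, and another edge. The claim follows from the induction hypothesis, Lemma~\ref{contract}(a), and $|u-v|\le|u-S(k)|+|v-S(k)|$.

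\subsubsection{Algorithm Description}
We use the following theorem of Burley \cite{burley}, in the formulation of \cite{bcr}. Consider a layered graph with nonnegative integer weights and at most $\omega$ vertices per layer. Layer $k$ and its edges to layer $k-1$ are revealed when the searcher first reaches layer $k-1$. Then a deterministic searcher can reach the target by a walk whose length is at most $O(\omega2^\omega)$ times that of a shortest path. Let $C_N$ be this factor.

In period $k$, reveal layer $k$ and simulate the searcher until it first enters that layer. Let $V_{k-1}V'_k$ be the entering edge, and post a cutoff that realizes this edge. Before using it, the searcher walked from $V'_{k-1}$ to $V_{k-1}$ within layers $0,\dots,k-1$. So the right side of (\ref{follow}) is at most the length of the searcher's whole walk. Therefore
\[
\|e\|_2\le\|e\|_1\le C_N\|e^*\|_1\le C_N\sqrt K\,\|e^*\|_2 ,
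\]
and the algorithm is $C_N^2K$-competitive.

\subsection{Arbitrary Deadline Length}
The constant $C_N$ is very large. The following polynomial-time algorithm has a guarantee that does not depend on $N$.

For $\varepsilon\in\{0,1,2,4,\dots\}$, let \emph{run $\varepsilon$} be the cap rule with caps $S(k)+\varepsilon$. The run is \emph{alive} at $k$ if, for every $j\le k$, it does not fail in period $j$ and its signed errors up to $j$ sum to at least $-j\varepsilon$. In each period, follow the alive run with the least $\varepsilon$.

Let $\varepsilon^*=\|e^*\|_\infty$. By Lemma~\ref{cap}, a run with $\varepsilon\ge\varepsilon^*$ never fails and has always served at least as much in total as the optimal cutoffs. It is therefore always alive. So the largest value $\bar\varepsilon$ that we follow is at most $2\varepsilon^*$.

While run $\varepsilon$ is alive, its positive errors sum to at most $K\varepsilon$, and hence its absolute errors sum to at most $3K\varepsilon$. The terms $|v_k-S(k)|$ in (\ref{follow}) thus total at most $6K\bar\varepsilon$. By Lemma~\ref{contract}(a), a switch from run $\varepsilon$ to run $\varepsilon'$ has $\Delta\le3K(\varepsilon+\varepsilon')$. Since $\varepsilon$ only increases, these terms total at most $9K\bar\varepsilon$. We conclude that
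\[
\|e\|_2\le\|e\|_1\le30K\|e^*\|_\infty\le30K\|e^*\|_2 ,
\]
and the algorithm is $900K^2$-competitive.

\section{Conclusion}
We determined, up to absolute constants, how well an online price can limit the peak demand of consumers with threshold policies. The worst-case loss is of order $N^{1/3}$, and it comes from surges that are correlated over time and arrive behind a backlog. A window of order $N$ reduces the loss to a constant. So does a known distribution with bounded dependence range, or a logarithmic number of traces when the periods are independent. For matching demand to supply with fixed $N$, the optimal ratio is linear in the horizon.

We have not optimized the constants, and our results are theoretical. Two questions remain open: the best constant for independent arrivals, and the optimal MSE ratio when $N$ grows with $K$, whose order we have placed between $K$ and $K^2$.

\appendix[Lower Bounds for Matching Demand to Supply]

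\begin{proof}[Proof of the lower bound in Theorem~\ref{match}]
For $k<K$, let $w(k,k+1)=2k$ and $S(k)=2k-1$. Let $S(K)=2(K-1)$, and let $w(K,K)$ be $0$ or $2(K-1)$ with equal probability. Only one period is random, so the arrivals are independent.

Call a period $k<K$ \emph{early} if its arrivals are served at once, and \emph{late} otherwise. The absolute error in period $1$ is $1$. In a period $1<k<K$, it is $1$ if periods $k-1$ and $k$ have the same type, and $2k-1$ otherwise. In period $K$, it is $0$ if period $K-1$ has the correct type, and $2(K-1)$ otherwise. The correct type is early if $w(K,K)>0$, and late if $w(K,K)=0$.

Using the correct type throughout gives total squared error $K-1$. An online algorithm chooses the type of period $K-W$ without seeing $w(K,K)$, so that type is wrong with probability $1/2$. The algorithm then either changes type later or ends with the wrong type. In both cases, some absolute error is at least $2(K-W)\ge K$. Its expected total squared error is at least $K^2/2$, so its ratio is at least $K/2$.
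\end{proof}

The Greedy heuristic of \cite{source}, which minimizes the current error, can be exponentially worse. For $k<K$, take $w(k,k+1)=S(k+1)=2^k+1$, and let $S(1)=2$. Making every period late gives total squared error $4$. Greedy makes every period $k<K$ early, because the absolute error is then $2^{k-1}$ instead of $2^{k-1}+1$. Its absolute error in period $K$ exceeds $2^{K-1}$, so its ratio is at least $4^{K-2}$, already for $N=2$.

\end{document}
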